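\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\Sd}{\mathcal{S}_{\delta}}
\newcommand{\Sh}{\widehat{\mathcal{S}}_{\delta,N}}
\newcommand{\Spl}{\widehat{\Sigma}^{w}_{j,\mathrm{pl}}}
\newcommand{\ot}{^{\otimes 2}}

\title{A short proof of the long-span limit for the adjusted\\
realized covariation of stationary ergodic prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main limit theorem of \citet{KB} on electricity price volatility. For a strictly stationary and ergodic price vector with a finite, nonsingular second moment matrix, the theorem states that the average propagation adjusted realized covariation converges almost surely to the annualized second moment of the linear one-step prediction error. We stack this error with the lagged price. The stacked vector has a block diagonal second moment and every adjusted increment is a linear image of it, so both forms of the limit can be read off one matrix product. The only further input is the ergodic theorem, for which we include a classical short proof. The argument needs no centering and extends to any strongly consistent estimator of the prediction matrix, also when it is updated recursively. Finally, we decompose the limit in the underlying square integrable stochastic partial differential equation model, and show that the original decomposition needs an additional term for general random drifts.
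\end{abstract}

\section{Introduction}
Realized covariation measures the second order structure of a vector of prices by summing outer products of its increments \citep{BNS}. When observations are frequent, the predictable part of each increment is typically negligible and the sum reflects the shocks to prices. Day-ahead electricity prices are published only once a day, and they revert quickly towards their mean. The predictable part is then substantial, and has to be estimated and removed before the sum can be read as a measure of volatility.

\citet{KB}, henceforth KB, carry this out in a model where the $d$ prices quoted for a day are averages of a latent curve $X_t\in L^2(\mathbb{S}^1)$ on the unit circle. For delivery periods with endpoints $0=h_0<\cdots<h_d=2\pi$, the observation on day $n$ is
\begin{equation}\label{eq:obs}
\tX_n=AX_{t_n}\in\R^d,\qquad (Ax)_i=\frac{1}{h_i-h_{i-1}}\int_{h_{i-1}}^{h_i}x(h)\,dh,
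\end{equation}
where $t_n=n\delta$ and $\delta>0$ is fixed. They regress $\tX_n$ on $\tX_{n-1}$ and compute the realized covariation of the residuals. This is a long-span counterpart of the semigroup adjustment of \citet{BSV22,BSV24}, and it is also the quantity forecast in \citet{KBf}. Its almost sure limit under stationarity and ergodicity is given in KB Proposition~2.4. As that result underlies their empirical analysis, we regard it as their main theorem, and our aim is to prove all of it with as little computation as possible.

The theorem is a statement about least squares, and the closest earlier arguments come from that literature. Consistency of the residual variance for stationary ergodic data is textbook material \citep[Propositions~2.1 and~2.2]{Hayashi}, and \citet{HS} obtain a rate for stable vector autoregressions. These proofs and that of KB either expand the squared residuals or rewrite their sum in terms of sample autocovariances. We instead keep the sum as a quadratic form in a single cross-product matrix. Such augmented matrices are a classical tool of regression \citep[see, e.g.,][]{Goodnight}, and we claim no novelty for the tool. The simplification comes from using it in coordinates where the limit is block diagonal: the consistency of the regression, the limit of the adjusted estimator and its relation to the raw estimator then take one line each. The ergodic theorem, which KB quote, is proved by the argument of \citet{Garsia} in the form given by \citet[Theorem~4.1.2]{KH}, so the proof of the main theorem relies on no cited result.

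We also treat the results that express the limits in terms of the latent model, namely KB Propositions~2.1 and~2.2 and Corollary~2.1 (all numbers refer to the version of May 2026). These cannot be proved exactly as printed, since two of them lack a factor $1/\delta$ and all three disregard a correlation between drift and noise. We prove corrected versions and give an example showing that the correction is needed. The small-$\delta$ estimates in KB Proposition~2.3 and Corollary~2.2 play no role in the main theorem and are not considered.

Section~\ref{sec:model} introduces the model, states the theorem and compares our proof with earlier ones. Section~\ref{sec:decomp} decomposes the limits, and Section~\ref{sec:conclusion} sums up. The proofs are in Appendix~\ref{app:proofs} and the ergodic theorem is in Appendix~\ref{app:ergodic}.

\section{Model formulation}\label{sec:model}
Let $W$ be a cylindrical Wiener process on $L^2(\mathbb{S}^1)$ with respect to a filtration $(\F_t)$, and let $\mathcal{A}$ generate a $C_0$-semigroup $\cS$. The latent curve is the mild solution
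\begin{equation}\label{eq:mild}
X_t=\cS(t)X_0+\int_0^t\cS(t-s)\mu_s\,ds+\int_0^t\cS(t-s)\sigma_s\,dW_s
\end{equation}
of $dX_t=(\mu_t+\mathcal{A}X_t)\,dt+\sigma_t\,dW_t$. Here $X_0$ is $\F_0$-measurable, the drift $\mu$ is predictable and locally Bochner integrable, and $\sigma$ is a predictable process of Hilbert--Schmidt operators. We put $\Sigma_t=\sigma_t\sigma_t^\ast$ and take the model to be square integrable, in the sense that
\begin{equation}\label{eq:integrable}
\E\lVert X_t\rVert^2_{L^2(\mathbb{S}^1)}<\infty,\qquad
\E\int_0^t\lVert\cS(t-s)\sigma_s\rVert_{HS}^2\,ds<\infty,\qquad t\geq0.
\end{equation}
These dynamics are used only in Section~\ref{sec:decomp}. The results of the present section hold for every $\R^d$-valued sequence satisfying Assumption~\ref{ass:main} below.

\subsection{Volatility estimation}
We write $v\ot=vv^\top$ for a vector $v$, $\lVert\cdot\rVert$ for the Euclidean and Frobenius norms, and $\Delta_n\tX=\tX_n-\tX_{n-1}$.

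\begin{assumption}\label{ass:main}
The process $(\tX_n)_{n\geq0}$ is strictly stationary and ergodic, $\E\lVert\tX_0\rVert^2<\infty$, and $\Gamma=\E[\tX_0\ot]$ is positive definite.
\end{assumption}

The one-step prediction matrix and its least squares estimator are
\begin{equation}\label{eq:S}
\Sd=\E[\tX_1\tX_0^\top]\,\Gamma^{-1},\qquad
\Sh=\Big(\sum_{n=1}^N\tX_n\tX_{n-1}^\top\Big)\Big(\sum_{n=1}^N\tX_{n-1}\ot\Big)^{-1},
\end{equation}
with $\Sh=0$ if the inverse does not exist. The prediction error and its second moment are
\[
\varepsilon_n=\tX_n-\Sd\tX_{n-1},\qquad \Omega=\E[\varepsilon_1\ot].
\]
Fix a window length $w\in\mathbb{N}$ and split $N=wN_w$ days into $N_w$ windows. The raw and the adjusted realized covariation in window $j$ are
\[
\widehat{\Sigma}^w_j=\frac{1}{\delta w}\sum_{n=(j-1)w+1}^{jw}(\Delta_n\tX)\ot,\qquad
\Spl=\frac{1}{\delta w}\sum_{n=(j-1)w+1}^{jw}\big(\tX_n-\Sh\tX_{n-1}\big)\ot.
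\]
The following is KB Proposition~2.4, with their hypothesis $\E[\tX_0]=0$ removed.

\begin{proposition}\label{prop:main}
Under Assumption~\ref{ass:main}, every $\Spl$ is positive semidefinite, $\Sh\to\Sd$ almost surely as $N\to\infty$, and
\begin{equation}\label{eq:limit}
\frac{1}{N_w}\sum_{j=1}^{N_w}\Spl\xrightarrow[N_w\to\infty]{a.s.}\frac{1}{\delta}\,\Omega.
\end{equation}
The matrix in the limit has the second representation
\begin{equation}\label{eq:second}
\Omega=\E\big[(\Delta_1\tX)\ot\big]-(\Sd-I_d)\,\Gamma\,(\Sd-I_d)^\top.
\end{equation}
\end{proposition}

The proof rests on the fact that, for every $K\in\R^{d\times d}$,
\begin{equation}\label{eq:key}
\tX_n-K\tX_{n-1}=L(K)Z_n,\qquad\text{where}\quad
L(K)=\begin{pmatrix}I_d&\ \Sd-K\end{pmatrix},\quad
Z_n=\begin{pmatrix}\varepsilon_n\\ \tX_{n-1}\end{pmatrix}.
\end{equation}
The vector $Z_n$ does not depend on $K$, and its two halves are orthogonal. The choice $K=\Sh$ yields \eqref{eq:limit}, and the choice $K=I_d$ yields \eqref{eq:second}. Other choices give the following extension.

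\begin{corollary}\label{cor:general}
Let Assumption~\ref{ass:main} hold, and let $K_1,K_2,\ldots$ be random $d\times d$ matrices that converge almost surely to a matrix $K$. Then both
\[
\frac{1}{N}\sum_{n=1}^N\big(\tX_n-K_N\tX_{n-1}\big)\ot
\qquad\text{and}\qquad
\frac{1}{N}\sum_{n=1}^N\big(\tX_n-K_n\tX_{n-1}\big)\ot
\]
converge almost surely to $\Omega+(\Sd-K)\Gamma(\Sd-K)^\top$.
\end{corollary}

\begin{remark}
By the first average, \eqref{eq:limit} holds for any strongly consistent estimator of $\Sd$. The second is of the kind studied in predictive least squares \citep[see][]{Wei}. Taking $K_n=\widehat{\cS}_{\delta,m(n)}$ with $m(n)<n$ and $m(n)\to\infty$ shows that, under Assumption~\ref{ass:main}, the limit is unchanged when the regression is periodically refitted on all past data. KB refit every 28 days in parts of their empirical work, a scheme that their proposition does not cover.
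\end{remark}

\subsubsection{Relation to earlier proofs}
KB expand the residual sum into four terms and use the sample normal equations to reduce it to a Schur complement. They pass to the limit $\Gamma-\Sd\Gamma\Sd^\top$, identify this matrix with $\Omega$ by a second four-term expansion, and then derive \eqref{eq:second}. With \eqref{eq:key}, both expansions, the cancellation and the intermediate form of the limit disappear. The formula for $\Sh$ serves only to show that $\Sh$ converges, which is why Corollary~\ref{cor:general} is available.

The textbook proof \citep[Proposition~2.2]{Hayashi}, stated for one equation and convergence in probability, is closer to ours. It also separates the true error from the estimation error, but it then expands the square and shows that each remainder term vanishes. The representation \eqref{eq:second} would be a further calculation. Multiplying out our matrix product recovers that expansion, so the gain here is smaller than the gain over KB: there are no remainder terms to treat, and \eqref{eq:second} is the same product evaluated at another matrix.

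\section{Decomposing the long-span limit}\label{sec:decomp}
We now return to the model \eqref{eq:obs}--\eqref{eq:integrable}. By the semigroup property,
\begin{equation}\label{eq:increment}
\Delta_n\tX=AB_n+AD_n+AM_n,
\end{equation}
with the propagation, drift and innovation terms
\[
B_n=(\cS(\delta)-I)X_{t_{n-1}},\quad
D_n=\int_{t_{n-1}}^{t_n}\cS(t_n-s)\mu_s\,ds,\quad
M_n=\int_{t_{n-1}}^{t_n}\cS(t_n-s)\sigma_s\,dW_s.
\]
The semigroup-weighted integrated variance and the cross term of drift and noise are
\[
V_n=\int_{t_{n-1}}^{t_n}A\cS(t_n-s)\Sigma_s\cS(t_n-s)^\ast A^\ast\,ds,\qquad
R_n=(AD_n)(AM_n)^\top+(AM_n)(AD_n)^\top.
\]

\begin{proposition}\label{prop:raw}
In the model \eqref{eq:obs}--\eqref{eq:integrable},
\begin{equation}\label{eq:conditional}
\E\big[(\Delta_n\tX)\ot\mid\F_{t_{n-1}}\big]
=\E\big[(AB_n+AD_n)\ot+V_n+R_n\mid\F_{t_{n-1}}\big].
\end{equation}
If $(\Delta_n\tX)_{n\geq1}$ is strictly stationary and ergodic, then
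\begin{equation}\label{eq:raw}
\frac{1}{N_w}\sum_{j=1}^{N_w}\widehat{\Sigma}^w_j
\xrightarrow[N_w\to\infty]{a.s.}\frac{1}{\delta}\,\E\big[(AB_1+AD_1)\ot+V_1+R_1\big].
\end{equation}
The cross term can be omitted from both formulas if each $AD_n$ is $\F_{t_{n-1}}$-measurable, for example if $\mu$ is deterministic.
\end{proposition}

\begin{corollary}\label{cor:closure}
In the model \eqref{eq:obs}--\eqref{eq:integrable}, let Assumption~\ref{ass:main} hold and let $A\cS(\delta)=KA$ for some $K\in\R^{d\times d}$. Suppose that $\mu\equiv0$ or that $\E[\tX_1\mid\F_0]=K\tX_0$. Then $\Sd=K$, and the limit in \eqref{eq:limit} equals
\[
\frac{1}{\delta}\,\E[V_1]+\frac{1}{\delta}\,\E\big[(AD_1)\ot+R_1\big].
\]
The second term is zero if $AD_1$ is $\F_0$-measurable, and in particular if $\mu\equiv0$.
\end{corollary}

The limits in KB Proposition~2.2 and Corollary~2.1 are displayed without the factor $1/\delta$, although it appears in their proof of the former. Apart from this, the formulas above reduce to theirs when each $AD_n$ is $\F_{t_{n-1}}$-measurable. Predictability of $\mu$ is not enough, because the drift can react to the noise between two observations.

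\begin{remark}\label{rem:example}
Take $d=\delta=1$ and $\mathcal{A}=\partial_h^2-I$. The heat semigroup preserves the average over the circle, so $A\cS(t)=e^{-t}A$. Let $\mathbf{1}$ be the constant function, fix a unit vector $u\in L^2(\mathbb{S}^1)$, and put $\sigma_tx=\langle x,u\rangle\mathbf{1}$. Let $W$ be two-sided, with its natural filtration, and let $\beta_t=W_t(u)$, which is a standard Brownian motion. Choose
\[
X_0=\sum_{k\leq0}e^{k}(\beta_k-\beta_{k-1})\mathbf{1},\qquad
\mu_t=(\beta_t-\beta_{n-1})\mathbf{1}\quad\text{for }t\in(n-1,n].
\]
This drift is predictable and has bounded second moment. Integrating by parts in $D_n$, we find
\[
AM_n=\int_{n-1}^ne^{s-n}\,d\beta_s,\qquad AD_n=\int_{n-1}^n(1-e^{s-n})\,d\beta_s,
\]
and hence
\[
\tX_n=e^{-1}\tX_{n-1}+\beta_n-\beta_{n-1}=\sum_{k\leq n}e^{k-n}(\beta_k-\beta_{k-1}).
\]
Both $(\tX_n)$ and $(\Delta_n\tX)$ are moving averages of independent standard Gaussian variables, so they are centered, stationary and ergodic. Moreover, $\Gamma>0$ and $\E[\tX_n\mid\F_{n-1}]=e^{-1}\tX_{n-1}$. The hypotheses of KB Propositions~2.1 and~2.2 and Corollary~2.1 therefore hold. The two propositions would give $\E[R_1]=0$ and the corollary would give $\Omega=\E[V_1]$, whereas
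\[
\E[R_1]=2\int_0^1e^{-s}(1-e^{-s})\,ds=(1-e^{-1})^2,\qquad
\Omega=1,\qquad \E[V_1]=\tfrac12(1-e^{-2}).
\]
The main theorem is unaffected, since it makes no reference to the dynamics.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
Under Assumption~\ref{ass:main}, the long-span behaviour of the adjusted realized covariation is determined by one block diagonal matrix, the second moment of the prediction error stacked with the lagged price. This gives the main theorem of KB in a few lines, and shows that the estimator of the prediction matrix matters only through its limit. Reading the result as a semigroup-weighted integrated variance is a separate step. It is valid under the closure condition $A\cS(\delta)=KA$ when there is no drift, but it can fail when the drift responds to shocks between observations.

\appendix

\section{Proofs}\label{app:proofs}

\paragraph{Proof of Proposition~\ref{prop:main}}
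\begin{proof}
Each $\Spl$ is positive semidefinite because each $v\ot$ is. The definition of $\Sd$ says that $\E[\varepsilon_1\tX_0^\top]=0$. Since $Z_n$ is a fixed linear function of $(\tX_{n-1},\tX_n)$, the ergodic theorem (Appendix~\ref{app:ergodic}) gives, almost surely,
\begin{equation}\label{eq:gram}
G_N:=\frac1N\sum_{n=1}^NZ_n\ot
=:\begin{pmatrix}\Omega_N&C_N\\ C_N^\top&\Gamma_N\end{pmatrix}
\longrightarrow
G:=\E[Z_1\ot]=\begin{pmatrix}\Omega&0\\0&\Gamma\end{pmatrix}.
\end{equation}
On this event $\Gamma_N$ is eventually invertible, and inserting $\tX_n=\Sd\tX_{n-1}+\varepsilon_n$ in \eqref{eq:S} gives
\[
\Sh=\Sd+C_N\Gamma_N^{-1}\longrightarrow\Sd.
\]
The windows partition $\{1,\ldots,N\}$, so \eqref{eq:key} with $K=\Sh$ gives
\[
\frac{\delta}{N_w}\sum_{j=1}^{N_w}\Spl=L(\Sh)\,G_N\,L(\Sh)^\top\longrightarrow L(\Sd)\,G\,L(\Sd)^\top=\Omega,
\]
and \eqref{eq:key} with $K=I_d$ gives
\[
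\E\big[(\Delta_1\tX)\ot\big]=L(I_d)\,G\,L(I_d)^\top=\Omega+(\Sd-I_d)\Gamma(\Sd-I_d)^\top.\qedhere
\]
\end{proof}

\paragraph{Proof of Corollary~\ref{cor:general}}
\begin{proof}
Work on the event where \eqref{eq:gram} holds and $K_n\to K$. The first average is $L(K_N)G_NL(K_N)^\top$, and it tends to $L(K)GL(K)^\top$, which is the stated limit. For the second, put
\[
\eta_n=\lVert K_n-K\rVert\big(\lVert L(K_n)\rVert+\lVert L(K)\rVert\big),
\]
so that $\eta_n\to0$. Since $\lVert a\ot-b\ot\rVert\leq\lVert a-b\rVert(\lVert a\rVert+\lVert b\rVert)$, the second average differs from $L(K)G_NL(K)^\top$ by at most $N^{-1}\sum_{n\leq N}\eta_n\lVert Z_n\rVert^2$ in norm. For each fixed $m$, this is at most
\[
\frac1N\sum_{n\leq m}\eta_n\lVert Z_n\rVert^2+\operatorname{tr}(G_N)\sup_{n>m}\eta_n.
\]
Let $N\to\infty$ and then $m\to\infty$.
\end{proof}

\paragraph{Proof of Proposition~\ref{prop:raw}}
\begin{proof}
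We use the martingale property and the isometry of the It\^o integral \citep[Chapter~4]{DZ}: if $\Phi$ is a predictable process of operators from $L^2(\mathbb{S}^1)$ to $\R^d$ with $\E\int_a^b\lVert\Phi_s\rVert_{HS}^2\,ds<\infty$, then $J=\int_a^b\Phi_s\,dW_s$ satisfies $\E[J\mid\F_a]=0$ and $\E[J\ot\mid\F_a]=\E[\int_a^b\Phi_s\Phi_s^\ast\,ds\mid\F_a]$. For $\Phi_s=A\cS(t_n-s)\sigma_s$ this reads
\begin{equation}\label{eq:ito}
\E[AM_n\mid\F_{t_{n-1}}]=0,\qquad \E[(AM_n)\ot\mid\F_{t_{n-1}}]=\E[V_n\mid\F_{t_{n-1}}].
\end{equation}
By \eqref{eq:integrable}, the vectors $\Delta_n\tX$, $AB_n$ and $AM_n$ are square integrable, and hence so is $AD_n$. Take the outer square of \eqref{eq:increment} and condition on $\F_{t_{n-1}}$. The products of $AB_n$ with $AM_n$ drop out by \eqref{eq:ito}, because $AB_n$ is $\F_{t_{n-1}}$-measurable, and what remains is \eqref{eq:conditional}. If $AD_n$ is $\F_{t_{n-1}}$-measurable, then $R_n$ drops out for the same reason.

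The left side of \eqref{eq:raw} equals $(\delta N)^{-1}\sum_{n\leq N}(\Delta_n\tX)\ot$. By the ergodic theorem it converges almost surely to $\delta^{-1}\E[(\Delta_1\tX)\ot]$, and taking expectations in \eqref{eq:conditional} gives the stated form.
\end{proof}

\paragraph{Proof of Corollary~\ref{cor:closure}}
\begin{proof}
By \eqref{eq:increment} and $A\cS(\delta)=KA$, we have $\tX_1-K\tX_0=AD_1+AM_1$. This vector has conditional mean zero given $\F_0$, either by assumption or, when $\mu\equiv0$, by \eqref{eq:ito}. Hence $\E[\tX_1\tX_0^\top]=K\Gamma$, so $\Sd=K$ and $\varepsilon_1=AD_1+AM_1$. Now \eqref{eq:ito} gives $\Omega=\E[V_1+(AD_1)\ot+R_1]$, as well as $\E[AD_1\mid\F_0]=0$. If $AD_1$ is $\F_0$-measurable, it is therefore zero, and so is $R_1$.
\end{proof}

\section{The ergodic theorem}\label{app:ergodic}
Realize a strictly stationary and ergodic sequence on its path space, and let $T$ be the shift. Stationarity means that $T$ preserves the probability measure, and ergodicity means that every event $H$ with $T^{-1}H=H$ has probability $0$ or $1$. The following theorem of \citet{Birkhoff} was applied above to the entries of $Z_1\ot$ and of $(\Delta_1\tX)\ot$. The proof is that of \citet{KH}, based on the recursion of \citet{Garsia}.

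\begin{proposition}
If $T$ is measure preserving and ergodic, and $f$ is real valued and integrable, then $N^{-1}\sum_{k=0}^{N-1}f\circ T^k\to\E f$ almost surely.
\end{proposition}

\begin{proof}
Fix $\eta>0$, and put $g=f-\E f-\eta$, $s_n=\sum_{k=0}^{n-1}g\circ T^k$ and $m_n=\max(s_1,\ldots,s_n)$. Write $x^\pm=\max(\pm x,0)$. Since $s_{n+1}=g+s_n\circ T$, the event $H=\{\sup_ns_n=\infty\}$ is invariant and $m_{n+1}=g+m_n^+\circ T$. Consequently,
\[
0\leq\E[m_{n+1}]-\E[m_n]=-\eta+\E[m_n^+]-\E[m_n]=-\eta+\E[m_n^-].
\]
We have $m_n^-\leq g^-$, and $m_n^-\to0$ on $H$. If $H$ had probability one, dominated convergence would give $0\leq-\eta$. So $H$ has probability zero, and $\limsup_ns_n/n\leq0$ almost surely. The upper limit of the averages of $f$ is thus at most $\E f+\eta$. Let $\eta\downarrow0$ along a sequence, and apply the same argument to $-f$.
\end{proof}

\end{document}
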